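# THE PROJECTION COMPLEXITY OF HIERARCHICAL SLICED-WASSERSTEIN DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical slicing computes $k$ expensive projections in dimension $m$ and mixes them into $L$ cheap slices. We determine what this saves over a whole run of particle stochastic gradient descent on the squared sliced 2-Wasserstein loss. For all data with finite second moments and all $k\le m$,

$$O\Big(m\Big[\varepsilon^{-2}+\Big(\frac1k+\frac kL\Big)\varepsilon^{-4}\Big]\Big)$$

projections suffice to reach an $\varepsilon$-stationary point, without any smoothness assumption. For small $\varepsilon$ and sufficiently large $m$, we prove a matching lower bound. It covers every data-independent design of unit mixing vectors and every predetermined step schedule within a fixed fraction of the stability threshold. Under the same conditions, independent slicing needs $\Theta(m\varepsilon^{-4})$ projections. Mixing therefore improves the exponent from four to two. On one fixed two-particle problem, in dimension polynomial in $k$ and $1/\varepsilon$, the gap is $O(m\log(1/\varepsilon))$ against $\Omega(m\varepsilon^{-2})$, even if independent slicing chooses stable steps adaptively. We also find the exact mean-square stability threshold and show that mixing never raises it.

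## 1 INTRODUCTION

In Log-Euclidean geometry, a $d\times d$ symmetric positive definite (SPD) matrix is a point of $\mathbb R^m$ with $m=d(d+1)/2$. Two samples of covariance matrices can be aligned by moving one of them along stochastic gradients of a sliced-Wasserstein (SW) loss (Rabin et al., 2012; Bonet et al., 2023). When $m$ is in the thousands, projecting the particles accounts for most of the work.

Hierarchical slicing projects onto a small bank of directions and forms many linear combinations of the results (Nguyen et al., 2023). Anonymous (2027) bring it to SPD alignment under the name SPDHSW and compute its variance at a fixed state. On real data they measure a reduction of only $1.17$–$1.30\times$ in root-mean-square gradient error. Yet in one of their runs the hierarchy improves the alignment while independent slicing, with the same projection count and learning rate, steadily worsens it. They leave open how mixing affects a full trajectory and its step-size stability.

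We answer both questions. The gradient noise has two parts. The first is proportional to the true gradient and determines the largest stable step. Mixing cannot reduce it. The second comes from the nonlinearity of sorting, persists at critical points, and limits the final accuracy. Mixing reduces it by a factor of order $\min(k,L/k)$. A fixed-state variance adds the two parts together, so it can miss almost all of the gain.

**Contributions.** **(i) Tight complexity.** We bound the number of updates needed for stationarity by two moments of the mixing vectors. We prove a matching lower bound for predetermined stable schedules in high dimension (Theorem 2). This gives a polynomial separation between hierarchical and independent slicing, and identifies $L\asymp k^2$ as the point where further mixing stops helping. **(ii) Adaptive steps.** On a fixed instance, mixing gives an exponential improvement in the dependence on accuracy, which no adaptive choice of stable steps recovers (Theorem 3). **(iii) Stability.** We give the exact mean-square threshold for the learning rate (Theorem 1).

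## 2 RELATED WORK

**Hierarchical slicing.** Nguyen et al. (2023) introduced the construction. Anonymous (2027) separated its between-bank and within-bank variance, isolated the degree-two harmonic contribution, and treated gradients. We reuse their angular–radial factorization and their harmonic viewpoint. Their descent inequality concerns one step and assumes a Lipschitz gradient.

**Optimization of sliced losses.** Tanguy et al. (2025) and Vauthier et al. (2025) study the regularity, critical points and descent dynamics of the particle loss. The semiconcavity inequality that we use is known from this literature. Thurin et al. (2026) obtain rates for slice-matching with random orthonormal bases, and arXiv:2612.14031 analyzes gradient descent on the semi-discrete loss. Stable spurious critical points exist (arXiv:2612.44910), so stationarity is the natural goal for arbitrary data. We know of no earlier matching bounds for reaching stationarity on this loss, and no earlier separation between the two samplers along a trajectory.

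**Stochastic first-order methods.** The rate $\varepsilon^{-4}$ is classical for smooth nonconvex problems (Ghadimi & Lan, 2013) and is optimal for general objectives and oracles (Drori & Shamir, 2020; Arjevani et al., 2023). Those lower bounds are free to design the objective and the noise. Here both must come from a pair of point clouds. As in Drori and Shamir's work, our worst-case instance depends on the schedule. Once Lemma 1 is available, our upper bound follows the argument of Khaled & Richtárik (2023). The stability calculation parallels that for least-mean-squares filters (Feuer & Weinstein, 1985).

**High-dimensional dynamics.** We track a few summary statistics by a deterministic recursion, following Saad & Solla (1995) and Ben Arous et al. (2022). One building block is the phase-retrieval loss studied by Tan & Vershynin (2023). Delays near saddle points were used in lower bounds by Du et al. (2017).

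## 3 BACKGROUND AND HIERARCHICAL DESCENT

**Loss.** The matrix logarithm identifies the Log-Euclidean SPD space isometrically with $\mathbb R^m$. We therefore work in $\mathbb R^m$, $m\ge3$, and all results apply to SPD data unchanged.

The source $\mu_S$ is uniform on the rows $s_1,\dots,s_n$ of $S\in\mathbb R^{n\times m}$. The target $\nu$ has a finite second moment. We use the norm $\|S\|^2=n^{-1}\sum_i|s_i|^2$, with the same weighting on $\mathbb R^n$. Let $h_S(u)$ be the squared 2-Wasserstein distance between the images of $\mu_S$ and $\nu$ under $\langle\cdot,u\rangle$. Let $r(u)\in\mathbb R^n$ be the residual of the sorted matching (Appendix A). For $u$ uniform on the unit sphere, set

$$F(S)=\frac m2\,\mathbb E\,h_S(u)=\frac m2\,\mathrm{SW}_2^2(\mu_S,\nu),\qquad \nabla F(S)=m\,\mathbb E\,r(u)u^\top. \tag{1}$$

The second expression is the gradient when the particles are distinct, and we use it as the definition otherwise.

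**Mixing designs.** A *design* is any joint law of unit vectors $\psi_1,\dots,\psi_L\in\mathbb R^k$, with $k\le m$, that does not depend on the data. Each update draws fresh mixing vectors and an independent bank $A\in\mathbb R^{m\times k}$ with independent uniform unit columns. It then sets

$$b_\ell=A\psi_\ell,\qquad G=\frac mL\sum_{\ell=1}^Lr(b_\ell)b_\ell^\top,\qquad S_{t+1}=S_t-\gamma_tG. \tag{2}$$

One update costs $k$ projections. *Flat slicing* is the design $L=k$, $\psi_\ell=e_\ell$. SPDHSW is the design with independent uniform $\psi_\ell$. The learning rate of Anonymous (2027) is $\eta=nm\gamma/2$.

A design enters our bounds through its frame potentials (Welch, 1974),

$$p_j=\frac1{L^2}\sum_{\ell,\ell'}\mathbb E\langle\psi_\ell,\psi_{\ell'}\rangle^j,\qquad j=2,4,\dots$$

With $K=L^{-1}\sum_\ell\psi_\ell\psi_\ell^\top$, define

$$\beta=1+(m+1)p_2-2\,\mathbb E\sum_iK_{ii}^2.$$

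Since $p_2=\mathbb E\|K\|_F^2$ and $\operatorname{Tr}K=1$,

$$p_2\ge\frac1k,\qquad p_4\ge p_2^2,\qquad mp_2\le1+(m-1)p_2\le\beta\le3mp_2. \tag{3}$$

## 4 STABILITY AND COMPUTATIONAL COMPLEXITY

### 4.1 Two sources of gradient noise

**Lemma 1 (Second moment).** There is a universal constant $C_0$ such that, for every design and every state, $\mathbb EG=\nabla F(S)$ and

$$\mathbb E\|G\|^2\le\beta\,\|\nabla F(S)\|^2+C_0\,mp_4\,F(S). \tag{4}$$

*Proof sketch.* The residual $r$ is odd, and its linear part is $u\mapsto\nabla F(S)u$. This part gives the first term exactly. All other harmonics have degree at least three, so two slices interact through at least the fourth power of their correlation. See Appendix B.1. □

### 4.2 The stability threshold

**Theorem 1 (Exact threshold).** Let the step $\gamma>0$ be constant and put $\gamma_*=2/\beta$.

1. If $\gamma<\gamma_*$, then $\sup_t\mathbb E\,W_2^2(\mu_{S_t},\nu)<\infty$ for all data.
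2. If $\gamma>\gamma_*$, then $\mathbb E\,W_2^2(\mu_{S_t},\nu)$ grows exponentially whenever the initial source mean differs from the target mean.

Among designs with bank size $k$, flat slicing attains the largest threshold, $2k/(m+k-1)$.

*Proof sketch.* An update is a random linear map plus a bounded term. The linear map multiplies second moments by $1-2\gamma+\gamma^2\beta$, and the difference of the means evolves by this map alone. See Appendix B.2. □

### 4.3 Tight complexity of reaching stationarity

Fix $\theta\in[\frac12,1)$ and $\varepsilon\in(0,1)$. For a given design, let $T^*(\varepsilon)$ be the least $T$ for which some predetermined steps $\gamma_t\in[0,\theta\gamma_*]$ guarantee

$$\min_{t\le T}\ \mathbb E\|\nabla F(S_t)\|^2\le\varepsilon^2F(S_0)\qquad\text{for all }n,\ S_0,\ \nu. \tag{5}$$

**Theorem 2 (Complexity of every design).** There is a universal constant $C$ such that, for every design and every dimension,

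$$T^*(\varepsilon)\le C\,m\big(p_2\varepsilon^{-2}+p_4\varepsilon^{-4}\big),$$

and a constant step achieves this. Conversely, if $\varepsilon\le\varepsilon_0(\theta)$ and $m\ge m_0(k,\varepsilon,\theta)$, then every design satisfies

$$T^*(\varepsilon)\ge c_\theta\,m\big(p_2\varepsilon^{-2}+p_4\varepsilon^{-4}\big),$$

where $c_\theta>0$ depends only on $\theta$. The hard instances have $O(\varepsilon^{-2})$ source and target atoms.

*Proof sketch.* The upper bound combines (4) with semiconcavity.

For the lower bound, we place two-particle problems, called cells, so far apart that they evolve separately. A *noise cell* stays near its minimizer but has a nonzero cubic residual. Its gradient remains above $\varepsilon$ whenever recent steps have been large. A *delay cell* starts between a saddle and a minimizer, at a position chosen so that it is halfway between them at a prescribed time. The initial loss can pay for order $\varepsilon^{-2}$ delay cells, which we assign to the periods of small steps. The schedule must pass through more such periods than there are delay cells, and each takes at least order $mp_4\varepsilon^{-2}$ updates. Appendices B.3–B.7 give the proof. □

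**Corollary 1 (Projection counts).** Under the conditions of the lower bound in Theorem 2, and with constants depending only on $\theta$,

$$kT^*(\varepsilon)\asymp\begin{cases}m\,\varepsilon^{-4}&\text{for flat slicing},\\[2pt] m\Big[\varepsilon^{-2}+\Big(\dfrac1k+\dfrac kL\Big)\varepsilon^{-4}\Big]&\text{for SPDHSW}.\end{cases}$$

No design with the same $k$ and $L$ improves on SPDHSW by more than a constant factor.

For $L\ge k$, the saving is thus of order $\min(k,L/k,\varepsilon^{-2})$. With $k=\lceil\varepsilon^{-2}\rceil$ and $L=k^2$, the projection count is $\Theta(m\varepsilon^{-2})$.

**Remark 1 (Arithmetic cost).** Let $k\in[\varepsilon^{-2},2\varepsilon^{-2}]$ be a power of two with $k\le m$. Mixing with $k$ randomly signed Hadamard bases, as in Ailon & Chazelle (2009), attains the largest threshold in Theorem 1. For targets with $O(n)$ atoms, it achieves (5) in $O(nm^2\varepsilon^{-2}+nm\varepsilon^{-4}\log(n/\varepsilon))$ operations, including mixing and sorting (Appendix B.9).

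### 4.4 A separation that survives adaptive steps

The next result uses one fixed instance and needs only polynomial dimension.

**Theorem 3 (Exponential gap in accuracy).** There are universal constants $c,C,\varepsilon_0>0$, a four-atom target, and a two-particle start, both in $\mathbb R^3\subset\mathbb R^m$, with the following properties. The loss has a unique minimizing two-particle measure $\mu_*$, and for $\varepsilon\le\varepsilon_0$:

1. SPDHSW with $k=\lceil\varepsilon^{-2}\rceil\le m$, $L=k^2$ and a suitable constant step reaches $W_2(\mu_{S_t},\mu_*)\le\varepsilon$ within $Cm\log(1/\varepsilon)$ projections, with probability at least $0.9$.
2. Flat slicing with any $k\le\varepsilon^6m$ reaches this accuracy within $cm\varepsilon^{-2}$ projections with probability at most $0.1$. Each step $\gamma_t\in[0,\gamma_*]$ may depend on the instance and on all earlier updates.

*Proof sketch.* The loss is strongly convex near its minimizer, and (4) gives linear convergence to squared distance $O(1/k)$. Under flat slicing, the regularized reciprocal of the squared distance increases by only $O(1/m)$ per projection in expectation. See Appendix B.8. □

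## 5 COMPARISON WITH REPORTED EXPERIMENTS

In the units of Anonymous (2027), Theorem 1 gives the threshold $\eta_*=nm/\beta$. Their Table 28 counts failed High-Gamma runs, meaning nonfinite or worse than the start, over four subjects and six budgets. They do not list the sample sizes. If we take $n=880$ for three subjects and $n=320$ for the fourth, the runs with $\eta>\eta_*$ reproduce all eight counts.

| $\eta$ | Flat: above threshold | Flat: failed | SPDHSW: above threshold | SPDHSW: failed |
|---|---|---|---|---|
| $3\times10^3$ | 0 | 0 | 0 | 0 |
| $10^4$ | 0 | 0 | 1 | 1 |
| $3\times10^4$ | 2 | 2 | 7 | 7 |
| $10^5$ | 14 | 14 | 18 | 18 |

Because the sample sizes are assumed, this is only a consistency check.

Their hand-action experiment has $n=600$, $m=2016$ and $\eta=2.5\times10^4$. The thresholds are $2.93\times10^4$ for flat slicing with $k=50$ and $2.74\times10^4$ for SPDHSW with $(k,L)=(50,700)$. Both runs are therefore mean-square stable. They differ in $p_4$, which is $0.020$ for the run that deteriorates and $0.0026$ for the run that improves.

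## 6 DISCUSSION AND CONCLUSION

The second frame potential of a design governs its stable step, and the fourth governs its residual noise. Hierarchical slicing lowers the fourth from $1/k$ to order $1/k^2$ without additional projections. This changes the worst-case exponent of sliced-Wasserstein descent.

Theorem 2 concerns stationarity and does not guarantee a small Wasserstein distance to the target. Its lower bound is asymptotic in the dimension, and our proof needs $m$ at least exponential in a power of $1/\varepsilon$. We do not know the worst-case exponent for adaptive steps. Momentum, data-dependent directions and reuse of a bank across updates are outside the model.

## A SORTED RESIDUALS AND NOTATION

For $u\ne0$, rank the numbers $\langle s_i,u\rangle$. Break ties by increasing index if the first nonzero coordinate of $u$ is positive, and by decreasing index otherwise. If particle $i$ has rank $j$, let $q_i(u)$ be the mean of the projected target's quantile function over $((j-1)/n,j/n)$. Put $r(u)=Su-q(u)$.

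Then $r(\lambda u)=\lambda r(u)$ for every real $\lambda\ne0$. Jensen's inequality gives

$$\|r(u)\|^2\le h_S(u),\qquad\|q(u)\|^2\le\int\langle y,u\rangle^2\,d\nu(y). \tag{6}$$

Keeping the same coupling after moving the particles gives

$$h_{S+\Delta}(u)\le h_S(u)+2\langle r(u),\Delta u\rangle+\|\Delta u\|^2.$$

Averaging over $u$ yields, for all $S$ and $\Delta$,

$$F(S+\Delta)\le F(S)+\langle\nabla F(S),\Delta\rangle+\tfrac12\|\Delta\|^2. \tag{7}$$

Below, $g$ is a standard Gaussian vector and a superscript $+$ denotes the value after one update. Constants $c,C$ may change from line to line.

## B PROOFS

### B.1 Proof of Lemma 1

**Moments of mixed directions.** Fix unit vectors $\psi,\psi'$, and put $b=A\psi$ and $b'=A\psi'$. Then

$$\langle b,b'\rangle=\langle\psi,\psi'\rangle+X,\qquad X=\sum_{i<j}a_{ij}\langle A_i,A_j\rangle,\qquad a_{ij}=\psi_i\psi_j'+\psi_j\psi_i'.$$

The summands are centered and uncorrelated, and

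$$\sum_{i<j}a_{ij}^2=1+\langle\psi,\psi'\rangle^2-2\sum_i\psi_i^2\psi_i'^2\le2.$$

Since $\mathbb E\langle A_i,A_j\rangle^2=1/m$, averaging over the design gives

$$\frac m{L^2}\sum_{\ell,\ell'}\mathbb E\langle b_\ell,b_{\ell'}\rangle^2=\beta. \tag{8}$$

Multiplying the columns of $A$ by independent signs preserves their law. A degree-two polynomial $f$ in independent signs satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ (Bonami, 1970). With $\mathbb E\langle A_i,A_j\rangle^4\le3/m^2$, this gives

$$\mathbb EX^4\le81\,\mathbb E\Big(\sum_{i<j}a_{ij}^2\langle A_i,A_j\rangle^2\Big)^2\le\frac{972}{m^2}.$$

Write $b=Ru$ and $b'=R'u'$ with unit vectors $u,u'$, and put $\rho=\langle u,u'\rangle$. Taking $\psi'=\psi$ above shows that $\mathbb ER^2=1$, $\mathbb ER^4\le2$ and $\Pr(R^2<\frac12)\le C/m^2$. Splitting according to whether $R^2R'^2\ge\frac14$,

$$\mathbb ER^2R'^2\rho^4\le4\,\mathbb E\langle b,b'\rangle^4+\tfrac14\Pr\big(R^2R'^2<\tfrac14\big)\le C\big(\langle\psi,\psi'\rangle^4+m^{-2}\big). \tag{9}$$

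**Harmonic expansion.** The law of $(b,b')$ is rotation invariant. Hence $u$ is uniform and independent of $R$, which gives $\mathbb EG=\nabla F$. Moreover, given $(R,R',\rho)$, the pair $(u,u')$ is uniform among unit pairs with inner product $\rho$.

Expand $r=\sum_{j\text{ odd}}r_j$ in spherical harmonics. The Funk–Hecke formula (Atkinson & Han, 2012) gives

$$\mathbb E\big[\langle r(b),r(b')\rangle\langle b,b'\rangle\big]=\sum_{j\text{ odd}}\mathbb E\|r_j(u)\|^2\;\mathbb E\big[R^2R'^2\rho P_j(\rho)\big], \tag{10}$$

where $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. The quantity $\mathbb E\|G\|^2$ is $m^2$ times the average of (10) over the design.

We have $r_1(u)=\nabla F\,u$ and $P_1(\rho)=\rho$. By (8), the term $j=1$ contributes $\beta\|\nabla F\|^2$.

For $j\ge3$, use Laplace's formula $P_j(\rho)=\mathbb E(\rho+i\sqrt{1-\rho^2}\,\xi)^j$, where $\xi$ is one coordinate of a uniform point of $\mathbb S^{m-2}$. The modulus of the base lies between $|\rho|$ and $\min(1,\sqrt{\rho^2+\xi^2})$. Thus

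$$|\rho P_j(\rho)|\le\mathbb E(\rho^2+\xi^2)^2\le2\rho^4+\frac6{m^2-1}.$$

By (6), $\sum_j\mathbb E\|r_j\|^2\le2F/m$. By (9), the terms $j\ge3$ therefore contribute at most $Cm(p_4+m^{-2})F$. Finally, $p_4\ge k^{-2}\ge m^{-2}$ by (3). □

### B.2 Proof of Theorem 1

Put $H=\frac mL\sum_\ell b_\ell b_\ell^\top$ and $Q=\frac mL\sum_\ell q(b_\ell)b_\ell^\top$. The update is $S^+=S(I-\gamma H)+\gamma Q$. Rotation invariance and (8) give $\mathbb EH=I$ and $\mathbb EH^2=\beta I$. Hence

$$\mathbb E(I-\gamma H)^2=\lambda I,\qquad\lambda=1-2\gamma+\gamma^2\beta.$$

Since $|b_\ell|^2\le k$, (6) bounds $\|Q\|$ by a constant $B$ independent of $S$. Minkowski's inequality gives

$$(\mathbb E\|S_{t+1}\|^2)^{1/2}\le\sqrt\lambda\,(\mathbb E\|S_t\|^2)^{1/2}+\gamma B.$$

If $\gamma<\gamma_*$, then $\lambda<1$, and the first claim follows.

The average of the $q_i(u)$ is the projected target mean. The difference $z_t$ between the source and target means therefore satisfies $z_{t+1}=(I-\gamma H)z_t$. So

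$$\mathbb EW_2^2(\mu_{S_t},\nu)\ge\mathbb E|z_t|^2=\lambda^t|z_0|^2,$$

and $\lambda>1$ when $\gamma>\gamma_*$.

By (3), $\beta\ge1+(m-1)/k$. Equality holds whenever $K=I/k$, which includes flat slicing. □

### B.3 Proof of the upper bound in Theorem 2

Put $v=C_0mp_4$ and $\gamma=\min\{1/\beta,(vT)^{-1/2}\}$. This step is at most $\theta\gamma_*$. By (4) and (7),

$$\mathbb EF(S_{t+1})\le\big(1+\tfrac12\gamma^2v\big)\,\mathbb EF(S_t)-\tfrac\gamma2\,\mathbb E\|\nabla F(S_t)\|^2.$$

Iterate, using $(1+\gamma^2v/2)^T\le\sqrt e<2$ and $F\ge0$. This gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(S_t)\|^2\le\frac{4F(S_0)}{\gamma T}=4F(S_0)\max\Big\{\frac\beta T,\sqrt{\frac vT}\Big\}.$$

So $T\ge\max\{4\beta\varepsilon^{-2},16v\varepsilon^{-4}\}$ suffices, and $\beta\le3mp_2$. □

### B.4 Two-particle cells

For $\delta\in[0,1]$, put $t_\pm=e_1\pm\delta e_2$. A *cell* has source particles $\pm s$ and a target with mass $\frac14$ at each of $t_+,t_-,-t_+,-t_-$. The two residuals are opposite, so (2) preserves the form $\pm s$. We identify $S$ with $s$. The residual of $s$ is

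$$r(u)=\langle s,u\rangle-\operatorname{sign}\langle s,u\rangle\,\varphi(u),\qquad\varphi(u)=\tfrac12\sum_\pm|\langle t_\pm,u\rangle|=\max(|u_1|,\delta|u_2|).$$

By homogeneity, the spherical averages in (1) can be written as Gaussian averages. Put $\|r\|_2^2=\mathbb E\,r(g)^2$ and $N(s)=\mathbb E|\langle s,g\rangle|\varphi(g)$. The function $N$ is convex and is $C^1$ away from zero. We have

$$\|r\|_2^2=|s|^2-2N(s)+\mathbb E\varphi^2,\qquad F=\tfrac12|s|^2-N(s)+\tfrac12(1+\delta^2).$$

Also $\nabla F=s-\nabla N=\mathbb E\,r(g)g$, so $|\nabla F|\le\|r\|_2$.

If $\alpha$ is the angle between $s$ and $t$, integration in their common plane gives

$$\mathbb E|\langle s,g\rangle\langle t,g\rangle|=|s||t|J(\alpha),\qquad J(\alpha)=\tfrac2\pi\big(\sin\alpha+(\tfrac\pi2-\alpha)\cos\alpha\big). \tag{11}$$

Here $J'(\alpha)=-(1-2\alpha/\pi)\sin\alpha$ and $J\ge2/\pi$. Off the line $\mathbb Rt$, the Hessian of (11) in $s$ has eigenvalues

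$$0,\qquad\frac{|t|}{|s|}(J+J'')=\frac{4|t|\sin\alpha}{\pi|s|},\qquad\frac{|t|}{|s|}(J+J'\cot\alpha)=\frac{2|t|\sin\alpha}{\pi|s|}. \tag{12}$$

**Lemma 2 (The noise cell).** Let $0<\kappa\le\frac14$, $\varrho=\kappa/20$ and $\delta=\kappa\varrho/30$. The minimizers of $F$ are exactly $\pm s_*$, for a point $s_*\in\mathbb Re_1$ with $|s_*-e_1|\le2\delta$. If $|s-s_*|\le2\varrho$, then

$$|\nabla F(s)-(s-s_*)|\le\kappa|s-s_*|,\qquad\|r\|_2\le|s-s_*|+3\delta. \tag{13}$$

*Proof.* On the ball $|s-e_1|\le4\varrho$, the angles to $t_\pm$ satisfy $\sin\alpha\le5\varrho/|s|$. By (12), the Hessian of $N$ has norm at most $20\varrho=\kappa$ there, outside two lines. By continuity, $\nabla N$ is $\kappa$-Lipschitz on the whole ball.

We have $|\nabla N(e_1)-e_1|\le\|\varphi-|g_1|\|_2\le\delta$. So $\nabla N$ maps the ball $|s-e_1|\le2\delta$ into itself and has a fixed point $s_*$ there. This fixed point is unique in the larger ball, and by symmetry it lies on $\mathbb Re_1$. The first bound in (13) follows. The second follows from $\|r\|_2\le|s-e_1|+\delta$.

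The loss is coercive and equals $\frac12\|r\|_2^2$ plus a constant. Comparison with $e_1$ shows that any minimizer has $\|r\|_2\le\delta$, and hence $\||\langle s,g\rangle|-|g_1|\|_2\le2\delta$. After a change of sign, its angle $\alpha$ to $e_1$ is at most $\pi/2$.

The ratio $(1-J(\alpha))/(1-\cos\alpha)$ is the mean of $1-2a/\pi$ over $[0,\alpha]$ with weight $\sin a$. It is therefore decreasing and at least $1-2/\pi>\frac14$. Thus

$$4\delta^2\ge(|s|-1)^2+2|s|(1-J(\alpha))\ge\tfrac14|s-e_1|^2.$$

The minimizer lies in the larger ball, so it equals $s_*$. □

We always start the noise cell at $s_*+(\varrho/10)e_3$.

### B.5 A deterministic recursion

Write $s=(x,s_\perp)$ with $x\in\mathbb R^2$, and put $w=|s_\perp|^2$ and $\zeta=(x,w)$. By rotation invariance, one-step laws can be computed at $s=(x,\sqrt w,0,\dots,0)$. Then $r$ depends only on three coordinates. For a $3\times k$ matrix $Z$, define

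$$\omega(Z)=\frac1L\sum_\ell r(Z\psi_\ell)\psi_\ell.$$

Let $V(\zeta)=\mathbb E|\omega(Z)|^2$ for standard Gaussian $Z$, and let $r^{(j)}$ be the degree-$j$ Hermite component of $r$. Mehler's formula gives $V=\sum_{j\text{ odd}}p_{j+1}\|r^{(j)}\|_2^2$. The even potentials are nonnegative and nonincreasing, so

$$p_4\|r^{(3)}\|_2^2\le V\le p_2\|r\|_2^2. \tag{14}$$

Define $\bar\zeta_t$ from $\bar\zeta_0=\zeta_0$ by the recursion

$$x^+=x-\gamma\nabla_xF,\qquad w^+=w-2\gamma\langle s_\perp,\nabla F\rangle+\gamma^2mV(\zeta). \tag{15}$$

Its coefficients are locally Lipschitz on $\{w>0\}$, uniformly over designs with a given $k$. For the gradient terms this follows from (11). For $V$, let $Z_1,Z_2,Z_3$ be the rows of $Z$ and put $Y=x_1Z_1+x_2Z_2+\sqrt wZ_3$. Given the mixing vectors, $\omega$ is a function of $(Z_1,Z_2,Y)$ that does not involve $\zeta$, and $|\omega|\le|Z_1|+|Z_2|+|Y|$. The Gaussian density of this triple is smooth in $\zeta$ when $w>0$, so we may differentiate under the integral.

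**Lemma 3 (Tracking).** Fix $k$, $\delta$, $\Lambda<\infty$, $\epsilon'>0$ and a compact box $\mathcal K\subset\mathbb R^2\times(0,\infty)$. For all sufficiently large $m$, the following holds for every design with bank size $k$ and all predetermined steps $\gamma_t\le2k/m$. If $T\le\Lambda m$ and $\bar\zeta_t\in\mathcal K$ for all $t\le T$, then

$$\Pr\Big(\max_{t\le T}|\zeta_t-\bar\zeta_t|\le\epsilon'\Big)\ge\tfrac12.$$

*Proof.* Shrink $\epsilon'$ so that the $\epsilon'$-neighborhood of $\mathcal K$ lies in a compact box $\mathcal K'\subset\{w>0\}$. All estimates below are uniform on $\mathcal K'$ and over designs.

Let $Z$ consist of the first three rows of $\sqrt mA$. Then $G=\sqrt mA\,\omega(Z)$. The first three coordinates of $G$ are $Z\omega(Z)$, whose moments are bounded uniformly in $m$.

As $m\to\infty$, $Z$ converges in total variation to a standard Gaussian matrix (Diaconis & Freedman, 1987), with uniformly bounded moments. Also $A^\top A\to I_k$ in probability, and $\|A^\top A\|_{\rm op}\le k$. Therefore

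$$\mathbb E|G_\perp|^2=m(V+o(1)),\qquad\mathbb E|G|^4=O(m^2).$$

The exact update is $x^+=x-\gamma G_x$ and $w^+=w-2\gamma\sqrt w\,G_3+\gamma^2|G_\perp|^2$. Since $\mathbb EG=\nabla F$, its conditional mean agrees with (15) up to $o(1/m)$. Its conditional variance is $O(m^{-2})$.

Stop when $|\zeta_t-\bar\zeta_t|$ first exceeds $\epsilon'$. By Doob's inequality, the stopped martingale part has maximum $O(m^{-1/2})$ in $L^2$ over $\Lambda m$ steps. The accumulated bias is $o(1)$. The increment in (15) is $O(1/m)$-Lipschitz on $\mathcal K'$. The discrete Gronwall inequality now shows that the maximal stopped error tends to zero in probability. □

### B.6 Behavior of the cells under a given schedule

In B.6 and B.7, constants $c,C,c_0,c_1,c_2$ depend only on $\theta$. Put $\kappa=(1-\theta)/2$. Fix $T\le m\varepsilon^{-4}$ and steps $\gamma_t\le\theta\gamma_*$. By (3),

$$\gamma_tmp_2\le2\theta,\qquad\gamma_t\le\frac{2k}m,\qquad\sum_{t<T}\gamma_t\le2k\varepsilon^{-4}.$$

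Take $m$ large enough that every $\gamma_t\le\kappa$.

We use two properties of (15). First, for $z\in\mathbb R^2\times\{0\}$, put $D=|s-z|^2$. By (14), $|\nabla F|\le\|r\|_2$ and $2\theta+\gamma\le2-3\kappa$,

$$D^+\le D-2\gamma\langle\nabla F,s-z\rangle+(2-3\kappa)\gamma\|r\|_2^2. \tag{16}$$

Second, $N$ is convex and even in $s_\perp$, so $\langle s_\perp,\nabla F\rangle\le w$. Hence

$$w^+\ge(1-2\gamma)w+\gamma^2mp_4\|r^{(3)}\|_2^2,\qquad1-2\gamma\ge e^{-4\gamma}. \tag{17}$$

In particular, $\bar w_t\ge w_0\exp(-8k\varepsilon^{-4})$. By reflection symmetry, (15) preserves each of the conditions $x_1=0$ and $x_2=0$.

**Lemma 4 (Delay cell).** There is $c_0\in(0,1]$ such that the following holds when $m$ is large in terms of $k,\varepsilon,\theta$. For each $t_0\le T$, the cell with $\delta=0$ has a unit starting vector for which

$$\mathbb E|\nabla F(s_t)|^2\ge\frac1{128}\qquad\text{whenever }t_0\le t\le T\text{ and }\sum_{t_0\le j<t}\gamma_j\le c_0.$$

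*Proof.* Start (15) at $\cos\alpha\,e_1+\sin\alpha\,e_3$, where $\alpha\in[\alpha_0,\pi/2]$ and $\alpha_0=\frac14\exp(-4k\varepsilon^{-4})$.

*Boundedness.* Apply (16) with $z=0$. Since $\langle\nabla F,s\rangle=|s|^2-N$ and $\|r\|_2^2=|s|^2-2N+1$, we get $D^+\le(1-3\kappa\gamma)D+2\gamma$. Thus $|s|^2\le1/\kappa$ throughout. With (17), this places all these trajectories in a compact box in $\{w>0\}$ that does not depend on $m$ or on the schedule. It also shows that each step moves $\bar\zeta$ by at most $C\gamma$.

*Timing.* The value of $x_1-\sqrt w$ at time $t_0$ is continuous in $\alpha$. It is negative for $\alpha=\pi/2$, because $x_1$ stays zero.

For $\alpha=\alpha_0$, apply (16) with $z=e_1$. Since $\|r\|_2\le|s-e_1|$, we get $D^+\le(1+4\gamma)D$. Hence $D\le\alpha_0^2\exp(8k\varepsilon^{-4})=\frac1{16}$ throughout, and the value is positive. Some intermediate $\alpha$ therefore gives $x_1=\sqrt w$ and $x_2=0$ at time $t_0$.

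*Gradient.* If $s\ne0$ has angle $a$ to $e_1$, then (11) gives

$$|\nabla F|^2=(|s|-J(a))^2+J'(a)^2.$$

This is at least $\frac1{64}$ if $|s|\le\frac12$ or $a\in[\pi/6,\pi/3]$. Since $|\sqrt w-\sqrt{w'}|\le\sqrt{|w-w'|}$, one of these conditions holds at every state within some universal distance $c_1$ of the curve $\{x_1=\sqrt w,\ x_2=0\}$.

Choose $c_0$ with $Cc_0\le c_1/2$. Apply Lemma 3 with $\epsilon'\le c_1/2$ small enough to keep $w>0$. □

**Lemma 5 (Accumulated noise).** For the cell of Lemma 2, the recursion (15) stays in $|s-s_*|\le\varrho$ and satisfies

$$w^+\ge e^{-4\gamma}w+c\,\gamma^2mp_4.$$

*Proof.* Suppose $D=|s-s_*|^2\le\varrho^2$. By (13) and (16),

$$D^+\le(1-\kappa\gamma)D+2\gamma(6\varrho\delta+9\delta^2)\le(1-\kappa\gamma)D+\kappa\gamma\varrho^2\le\varrho^2.$$

Also $x_2=0$ throughout, so $\sigma=s/|s|$ is orthogonal to $e_2$. The function $\langle\sigma,g\rangle(g_2^2-1)$ is then a Hermite polynomial of degree three and norm $\sqrt2$. Its inner product with $r$ is

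$$-\mathbb E\big[|\langle\sigma,g\rangle|\,(g_2^2-1)\max(|g_1|,\delta|g_2|)\big].$$

Given the other coordinates, the maximum is a nonconstant nondecreasing function of $g_2^2$. It therefore has positive covariance with $g_2^2$, and the inner product is strictly negative.

This inner product is continuous in $(x_1,\sqrt w)$ and does not depend on $m$. Compactness gives $\|r^{(3)}\|_2\ge c$. Now apply (17). □

### B.7 Proof of the lower bound in Theorem 2

Let $M=\lfloor a\varepsilon^{-2}\rfloor$, where $a=a(\theta)\le1$ is chosen below and $\varepsilon_0$ ensures $M\ge2$. We show that (5) fails for every schedule if either

$$\text{(a) } T\le\tfrac12c_0\,mp_2(M-1)\qquad\text{or}\qquad\text{(b) } T\le mp_4M(M-1).$$

This implies the stated bound. In both cases $T\le m\varepsilon^{-4}$, so B.6 applies.

**Blocks.** Take $m$ large enough that every $\gamma_t\le c_0$, and set $\gamma_T=0$. Divide $\{0,\dots,T\}$ into consecutive blocks, closing a block as soon as its steps sum to at least $c_0$. Every closed block has step sum in $[c_0,2c_0]$ and lies in $\{0,\dots,T-1\}$. Only the last block can be unclosed.

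By Lemma 4, a delay cell timed for the start of a block has $\mathbb E|\nabla F|^2\ge\frac1{128}$ throughout that block.

In case (a), the total step sum is at most $2T/(mp_2)\le c_0(M-1)$. There are at most $M$ blocks, and we assign a delay cell to each.

In case (b), call a closed block *long* if it has more than $mp_4M$ indices. There are at most $M-1$ long blocks. Assign delay cells to the first block and to each successor of a long block.

Any remaining block follows a closed block $I$ with $|I|\le mp_4M$. By Cauchy–Schwarz,

$$\sum_{j\in I}\gamma_j^2\ge\frac{c_0^2}{mp_4M}.$$

The two blocks together have step sum at most $4c_0$. Lemma 5 therefore gives $\bar w_t\ge c/M$ for the noise cell throughout the later block. By (13), $|\nabla F|^2\ge w/2$ within distance $2\varrho$ of $s_*$. Lemma 3, with $\epsilon'$ small in terms of $M$ and $\varrho$, gives $\mathbb E|\nabla F(s_t)|^2\ge c/M$ at these times.

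**Weights.** Add arbitrary delay cells until there are exactly $M$, each with scale $\lambda_j=1$. Add the noise cell, numbered $0$, with scale $\lambda_0=\sqrt M$. Scaling the source and target together scales the whole trajectory. Each unscaled cell has initial loss at most $2$. Hence, for every $t\le T$,

$$\sum_{j=0}^M\lambda_j^2\,\mathbb E|\nabla F_j(s_t^{(j)})|^2\ge c_2,\qquad\sum_{j=0}^M\lambda_j^2F_j(s_0^{(j)})\le4M, \tag{18}$$

where $c_2>0$ does not depend on $a$. Choose $a\le c_2/8$. The first sum is then at least $2\varepsilon^2$ times the second.

**Assembly.** Translate the $j$th scaled cell by $jRe_1$, and give every cell mass $1/(M+1)$. This is an instance with $n=2(M+1)$ particles. Matching within cells shows that, for every $R$,

$$F(S_0)\le\frac{4M}{M+1}.$$

Fix $m$ and let $R\to\infty$. Almost surely, each of the finitely many sampled directions has a nonzero first coordinate. For such a realization and all large $R$, the projected cells occupy disjoint intervals at every update. By induction, the combined trajectory up to time $T$ equals the separate trajectories, translated.

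At each of these states, the cells also separate along almost every direction $u$ as $R\to\infty$. By (6) and the within-cell coupling, $\|r(u)\|$ is bounded independently of $R$ and of the unit vector $u$. Dominated convergence gives

$$\|\nabla F(S_t)\|^2\longrightarrow\frac1{M+1}\sum_j\lambda_j^2|\nabla F_j(s_t^{(j)})|^2\quad\text{almost surely}.$$

By Fatou's lemma and (18), some finite $R$ gives $\mathbb E\|\nabla F(S_t)\|^2>\varepsilon^2F(S_0)$ for every $t\le T$. □

### B.8 Proof of Theorem 3

Use the noise cell with $\kappa=\frac14$, so that all constants are universal. Let $\mu_*$ be uniform on $\pm s_*$. Then $W_2(\mu_S,\mu_*)=\min_\pm|s\mp s_*|$. Put $D=|s-s_*|^2$, so that $D_0=\varrho^2/100$.

**Hierarchical slicing.** Take $\gamma=a/\beta$ with $a\le\frac14$. When $D\le\varrho^2$, the loss is bounded, and (4) and (13) give

$$\mathbb E[D^+\mid s]\le D-\tfrac32\gamma D+\tfrac{25}{16}\gamma^2\beta D+C\gamma^2mp_4\le(1-\gamma)D+C\gamma^2mp_4.$$

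For $L=k^2$ we have $p_4\le4/k^2$ and $m/k\le\beta\le6m/k$ (see B.9). Hence $\gamma mp_4\le4a\varepsilon^2$.

Run $T=\lceil3\gamma^{-1}\log(1/\varepsilon)\rceil$ updates, and let $\tau$ be the first time that $D>\varrho^2$. Stopping at $\tau$ gives

$$\Pr(\tau\le T)\le\frac{D_0+CT\gamma^2mp_4}{\varrho^2}\le\frac1{100}+C\varepsilon^2\log\frac1\varepsilon.$$

Iterating the contraction gives $\mathbb E[D_T;\tau>T]\le\varepsilon^3+Ca\varepsilon^2$. For small universal $a$ and $\varepsilon_0$, Markov's inequality yields $\Pr(D_T>\varepsilon^2)\le0.1$. The run uses $kT\le Cm\log(1/\varepsilon)$ projections.

**Flat slicing.** Here $G$ is the mean of $k$ independent copies of $X=r(z)z$, where $z$ is uniform on the sphere of radius $\sqrt m$. Thus $\mathbb E|G|^2\ge(m/k)\|r\|_2^2$.

The function $\|r\|_2$ is continuous and coercive in $(x,\sqrt w)$ and does not depend on $m$. It never vanishes, because $\max(|g_1|,\delta|g_2|)$ is not the absolute value of a linear form. Therefore $\mathbb E|G|^2\ge cm/k$ at every state.

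Convexity of $N$ gives $\langle\nabla F,s-s_*\rangle\le D$ everywhere. Condition on the past, which determines $\gamma$, and put

$$\Delta=D^+-D=-2\gamma\langle G,s-s_*\rangle+\gamma^2|G|^2.$$

Maximizing over $\gamma$ gives

$$-\mathbb E\Delta\le2\gamma D-c\gamma^2\frac mk\le\frac{kD^2}{cm}. \tag{19}$$

Fourth moments of linear forms on the sphere give

$$\mathbb E\langle X,s-s_*\rangle^2\le C(1+D)^2,\qquad\mathbb E|X|^4\le Cm^2(1+D)^2.$$

For independent centered copies $Y_i$ of a random vector, $\mathbb E|\sum_{i\le k}Y_i|^4\le3k^2\,\mathbb E|Y_1|^4$. Together with $|\mathbb EX|^2\le C(1+D)$, this gives $\mathbb E|G|^4\le C(m/k)^2(1+D)^2$. Since $\gamma\le2k/m$,

$$\mathbb E\Delta^2\le C(1+D)^2k^2/m^2. \tag{20}$$

Put $U=\varepsilon^2+D$. We have the identity

$$\frac1{U+\Delta}-\frac1U=-\frac\Delta{U^2}+\frac{\Delta^2}{U^2(U+\Delta)}.$$

Here $U+\Delta\ge\varepsilon^2$ and $(1+D)/U\le\varepsilon^{-2}$. By (19), (20) and $k\le\varepsilon^6m$, the expected increase of $1/U$ in one update is at most

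$$\frac{Ck}m+\frac{Ck^2}{m^2\varepsilon^6}\le\frac{2Ck}m.$$

Stopping when $D\le\varepsilon^2$ gives

$$\Pr\Big(\min_{t\le T}D_t\le\varepsilon^2\Big)\le2\varepsilon^2\Big(\frac1{D_0}+\frac{2CkT}m\Big).$$

This is at most $0.05$ when $kT\le cm\varepsilon^{-2}$ and $c,\varepsilon_0$ are small. The same argument applies to $-s_*$, and a union bound finishes the proof. □

### B.9 Proof of Corollary 1 and Remark 1

Flat slicing has $p_2=p_4=1/k$. Independent uniform mixing has

$$p_2=\frac1L+\Big(1-\frac1L\Big)\frac1k,\qquad p_4=\frac1L+\Big(1-\frac1L\Big)\frac3{k(k+2)}.$$

The value of $\beta$ used for it in Section 5 is

$$\beta=\frac1L\Big(m+\frac{2(k-1)}{k+2}\Big)+\Big(1-\frac1L\Big)\frac{m+k-1}k.$$

For any design, (3) and the terms $\ell=\ell'$ give $p_2\ge\max(1/k,1/L)$ and $p_4\ge\max(1/k^2,1/L)$. Independent uniform mixing attains both bounds within a factor of four. Theorem 2 now gives Corollary 1.

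For Remark 1, take the rows of $k$ normalized Hadamard matrices whose columns are multiplied by independent signs. Then $L=k^2$ and $K=I/k$. An inner product between vectors from different bases is a mean of $k$ independent signs, so $p_4\le4/k^2$. Theorem 2 gives $T=O(m\varepsilon^{-2}/k)$. With the fast Hadamard transform, one update costs $O(nkm+nk^2\log(nk))$ operations. Multiplying the two gives the stated total. □
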